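\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fast}{\psi^{\mathrm f}}
\newcommand{\slow}{\psi^{\mathrm s}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Error Floors for Two-Layer Neural Networks\\ under Gaussian Input Masking}
\author{Claude}
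\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clean training loss of a wide two-layer ReLU network whose inputs are multiplied by fresh $\cN(1,\kappa^2)$ masks at every gradient step. The existing guarantee, due to Kolomvaki et al., has an error term that grows with the square of the width, and it places conditions on the iterates. We remove these conditions and prove linear convergence to an error $\tilde O(\kappa^2n^3/\lambda_0^2)$ that depends on neither the width nor the dimension. Here $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the Neural Tangent Kernel (NTK) matrix. For a fixed dataset, small noise and a small step size $\eta$, we then compute the error exactly to leading order. The loss first settles on a plateau of order $\kappa^2$ with an explicit constant. After a time polynomial in $1/\kappa$ it has dropped to
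$\frac{\kappa^4}{2}\|y\|^2+\frac{\eta\kappa^2}{8}\sum_i y_i^2\|x_i\|^2/d_i$,
where $d_i$ is the number of nonzero coordinates of $x_i$.
\end{abstract}

\section{Introduction}

Neural networks are often trained on corrupted copies of their data and then evaluated on the data itself. The corruption may be deliberate, as in Gaussian dropout \cite{srivastava}, or it may come from a sensor or a communication channel. In both cases the optimizer follows one objective while the user cares about another, and one would like to know the cost of the mismatch.

Kolomvaki, Liao, Dramko, Guang and Kyrillidis \cite{source} studied this question for a two-layer ReLU network with multiplicative Gaussian noise of variance $\kappa^2$ on its inputs. Their main result \cite[Theorem 5.6]{source} concerns $K$ steps of size $\eta=O(\lambda_0/n^2)$ on $n$ samples in $\R^d$, with initialization scale $\tau$ and confidence parameter $\delta$. It assumes a width $m=\Omega(n^4K^2/(\lambda_0^4\delta^2\tau^2))$ and two conditions that involve the pre-activations along the trajectory. It bounds the expected clean loss by a geometrically decreasing term plus three error terms, one of which is
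\begin{equation}\label{eq:old}
O(\kappa^2\tau^2m^2nd).
\end{equation}
This bound gets worse as the network gets wider, and it comes with no lower bound. We therefore ask:
\begin{center}
\textit{How large is the error that input masking really leaves in the clean loss,\\ and does it persist when training continues?}
\end{center}

\noindent\textbf{Our Contributions.} We answer both parts for the model, initialization and algorithm of \cite{source}.
\begin{itemize}[leftmargin=*]
\item \textit{A Width-Free Error Bound.} Theorem~\ref{thm:mask} gives linear convergence to an error $\tilde O(\kappa^2n^3/\lambda_0^2)$, with no assumption on the iterates. The required width depends only logarithmically on $K$ and $1/\delta$, and the step size can be as large as the inverse of the top NTK eigenvalue. The result follows from a theorem on arbitrary input perturbations (Theorem~\ref{thm:general}).
\item \textit{The Exact Plateau.} Theorem~\ref{thm:long}(ii) identifies the residual at the end of the linear phase. Its leading term is $\kappa$ times an explicit vector, so the order $\kappa^2$ in Theorem~\ref{thm:mask} cannot be improved.
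\item \textit{The Exact Final Floor.} Parts (i) and (iii) of Theorem~\ref{thm:long} follow the training for up to $\exp(\kappa^{-1/2})$ steps, at a width polynomial in $\eta K$ and $1/\kappa$. The loss leaves the plateau and reaches a floor of order $\kappa^4+\eta\kappa^2$. We compute both constants. For small steps the final error is thus proportional to the \emph{square} of the mask variance.
\end{itemize}

\section{Related Work}

\textbf{Training with Masks and Input Noise.} The closest work is \cite{source}, and we know of no later improvement of its guarantee. We adopt its setting but use none of its results. Masks on the hidden neurons, which act after the nonlinearity, are analyzed in \cite{liao,mianjy}. The view of input noise as a regularizer goes back at least to Bishop \cite{bishop}. Dao et al.\ \cite{dao} decompose data augmentation for kernel methods into feature averaging and a variance penalty, and our analysis of the plateau uses this decomposition. Ding et al.\ \cite{ding} prove statistical rates for kernel gradient descent with random smoothing. Zhang and Li \cite{zhangli} derive small-noise limits of augmented kernel ridge regression for a differentiable feature map. The feature map of the ReLU NTK is only $\frac12$-H\"older, and its kink produces the plateau found here.

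\medskip\noindent
\textbf{Neural Tangent Kernel (NTK).} The NTK was introduced in \cite{jacot}. Linear convergence without noise was proved in \cite{du} and refined in \cite{song,oymak}. We borrow their method of counting the neurons whose activation can change. The width in Theorem~\ref{thm:mask} has the order $n^4/\lambda_0^4$ that \cite{song} obtains for general data without noise. Online SGD on a wide network is compared with its kernel counterpart in \cite{nitanda,cao}, and the splitting of kernel SGD into a mean and a martingale is standard \cite{dieuleveut}. We use both ideas. Those papers bound the risk under the sampling distribution. The clean inputs have probability zero under that distribution, so we need pointwise estimates, and they must remain sharp as the distribution concentrates.

\section{Problem Setup}

The network is
\[
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \sigma(s)=\max\{s,0\},\qquad x\in\R^d,\quad d\ge2 .
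\]
The weights $w_{0,r}\sim\cN(0,\tau^2I)$ and the uniform signs $a_r$ are independent, and the signs are not trained. We write $f_0=f(W_0,\cdot)$. Step $k$ uses perturbed inputs $z_{k,1},\dots,z_{k,n}$:
\begin{equation}\label{eq:gd}
w_{k+1,r}=w_{k,r}-\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n\big(f(W_k,z_{k,i})-y_i\big)\,z_{k,i}\,\ind{w_{k,r}^\top z_{k,i}\ge0}.
\end{equation}
\emph{Gaussian masking} is the choice $z_{k,i}=x_i\odot c_{k,i}$, where the masks $c_{k,i}\sim\cN(\one,\kappa^2I)$ are independent of each other and of the initialization. Progress is measured on the clean data:
\[
e_k=\big(f(W_k,x_i)-y_i\big)_{i\le n},\qquad \cL(W_k)=\tfrac12\|e_k\|^2 .
\]

\begin{assumption}\label{as:data}
We have $0<\|x_i\|\le1$ and $|y_i|=O(1)$, and no input is a real multiple of another.
\end{assumption}

This assumption is in force throughout. The NTK is
\[
\Theta(z,z')=z^\top z'\,\Pr_{w\sim\cN(0,I)}(w^\top z\ge0,\ w^\top z'\ge0)=z^\top z'\,\frac{\pi-\angle(z,z')}{2\pi}.
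\]
Let $\cH$ be its reproducing kernel Hilbert space and let $\Theta_z=\Theta(z,\cdot)$. The matrix $H=(\Theta(x_i,x_j))_{i,j}$ is positive definite \cite[Theorem 3.1]{du}. We put
\[
\lambda_0=\lambda_{\min}(H),\qquad q=1-\eta\lambda_0/2 .
\]
The matrix of inputs is $X$, and $\|\cdot\|$ is the Euclidean or the operator norm. Since $H_{ii}=\|x_i\|^2/2$, we have $\|H\|\le n/2$ and $\lambda_0\le\frac12\min\{1,\|X\|\}$.

In Theorems~\ref{thm:output}, \ref{thm:general} and \ref{thm:mask} and in Appendix~\ref{app:aux}, constants are absolute. In Theorems~\ref{thm:target}, \ref{thm:poincare} and \ref{thm:long} and their proofs, $C$ and $O(\cdot)$ may depend on the dataset (including $n$ and $d$) and on $\tau$. They never depend on $\kappa,\eta,k,K$ or $m$.

\section{The Network Output under Gaussian Mask}\label{sec:output}

This section contains the three estimates on which the convergence analysis rests. Their full proofs are in Appendix~\ref{app:output}.

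\begin{definition}\label{def:main}
We use the following objects.
\begin{itemize}[leftmargin=*]
\item \textit{Weights.} $\cB_R=\{W:\max_r\|w_r-w_{0,r}\|\le R\}$.
\item \textit{Masked inputs.} $P_i$ is the law of $x_i\odot(\one+\kappa g)$, where $g\sim\cN(0,I_d)$ is conditioned on $\|g\|\le\kappa^{-1/3}$. We put $P=\sum_iP_i$, write $\cZ$ for its support, and write $\|\cdot\|_P$ for the norm of $L^2(P)$.
\item \textit{Labels and distances.} For small $\kappa$ the $P_i$ have disjoint supports. On the support of $P_i$ we put $Y(z)=y_i$ and $D(z)=\|z-x_i\|$.
\item \textit{Sparsity.} $d_i$ is the number of nonzero coordinates of $x_i$.
\end{itemize}
\end{definition}

The conditioning is only a device of the proof, and the algorithm uses untruncated masks. Note that $P_i$ has mean $x_i$, that $D\le\kappa\|g\|\le\kappa^{2/3}$, and that $\int D^j\,dP\le C\kappa^j$ for $j=1,2,3$.

\medskip\noindent
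\textbf{Sensitivity of the Output.} We first bound the effect of a perturbation of the input.

\begin{theorem}\label{thm:output}
Fix $R>0$, $\ell\ge1$, $\epsilon\le\frac12$ and points with $0<\|x\|\le1$ and $\|z-x\|\le\epsilon\|x\|$. With probability at least $1-3e^{-\ell}$ over the initialization,
\[
\sup_{W\in\cB_R}|f(W,z)-f(W,x)|\le C\epsilon\big(\sqrt m\,R+\tau\sqrt\ell\big).
\]
\end{theorem}

\begin{remark}
Training moves each neuron by $R=O(m^{-1/2})$, so the right-hand side does not grow with the width. This is what removes the factor $m^2$ from \eqref{eq:old}.
\end{remark}

\noindent\textit{Proof sketch.} At initialization the random signs cancel. The rest is a mixed second difference of the ReLU in the weight and the input. It vanishes unless the neuron is near its kink, and its mean is $O(\epsilon R)$.

\medskip\noindent
\textbf{The Target of Masked Training.} The network is positively homogeneous in its input, so it cannot equal $y_i\ne0$ on a neighborhood of $x_i$. The next result describes the function that it fits instead.

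\begin{theorem}\label{thm:target}
For $\kappa\le1/C$ there is a function $f^\star(z)=\int_{S^{d-1}}\beta(w)\sigma(w^\top z)\,dw$ with $\|\beta\|_{L^2}\le C$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\big|\int(Y-f^\star)h\,dP\big|\le C\exp(-\kappa^{-2/3}/8)\,\|h\|_\cH$ for all $h\in\cH$;
\item $f^\star(x_i)=(1-\kappa^2)y_i+O(\kappa^4)$, and $|f^\star-Y|\le C(\kappa^2+D)$ on $\cZ$;
\item $\Var_{P_i}(f^\star)=\kappa^2y_i^2/d_i+O(\kappa^3)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $1-\kappa^2$ is the analogue of attenuation in regression with noisy covariates. The variance in (c) acts on SGD as label noise. These two effects give the two terms of the final floor.
\end{remark}

\noindent\textit{Proof sketch.} We solve the least-squares problem separately on each ray. Up to an exponentially small error, the solution is a ratio of Gaussian moments, which stays smooth as $\kappa\to0$.

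\medskip\noindent
\textbf{A Localized Poincar\'e Inequality.} For a compactly supported finite signed measure $\mu$, let
\[
F_\mu(w)=\int\sigma(w^\top z)\,d\mu(z),\qquad \psi_\mu=\int\Theta_z\,d\mu(z),\qquad \|F_\mu\|_*^2=\E_{w\sim\cN(0,I)}F_\mu(w)^2 .
\]

\begin{theorem}\label{thm:poincare}
We always have $\|F_\mu\|_*^2\le C\|\psi_\mu\|_\cH^2$. If $\mu$ is supported within distance $s>0$ of $\{x_1,\dots,x_n\}$, then
\[
\|F_\mu\|_*^2\le C\Big(s\,\|\psi_\mu\|_\cH^2+\max_l\psi_\mu(x_l)^2\Big).
\]
The constant does not depend on $\mu$ or $s$.
\end{theorem}

\begin{remark}
The bias of training at a point will be an integral $\int(f_0-f^\star)\,d\mu$, whose size is governed by $\|F_\mu\|_*$. The dynamics only control $\psi_\mu$. The factor $s$ turns a bound of order $\kappa$ on the loss into one of order $\kappa^2$, uniformly in time.
\end{remark}

\noindent\textit{Proof sketch.} Outside $n$ slabs of width $O(s)$, the gradient of $F_\mu$ is determined by $n$ vectors. A gradient has no curl, which forces these vectors to be nearly parallel to the $x_j$. The invertibility of $H$ then controls their lengths.

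\section{Convergence and Error Floor of Training with Gaussian Mask}\label{sec:conv}

We begin with a general result, in which the perturbations need not be random, centered or independent across steps. For $\delta\in(0,1)$ and $K\ge1$ let
\[
\ell=\log\frac{16nK}{\delta},\qquad B=\|y\|+\tau\sqrt{n\ell},\qquad \Lambda=\log_2\frac n{\lambda_0}.
\]

\begin{theorem}\label{thm:general}
There are absolute constants $C_0,C$ with the following property. Let the points $z_{k,i}$, $0\le k<K$, be fixed before the initialization, with $\|z_{k,i}-x_i\|\le\epsilon\|x_i\|$. Suppose that
\begin{equation}\label{eq:cond}
\eta\le\frac1{\|H\|},\qquad m\ge C_0\frac{n^2\|X\|^2B^2}{\tau^2\lambda_0^4},\qquad
\epsilon\le\frac1{C_0}\min\Big\{\frac{\lambda_0}n,\ \frac1{\Lambda\sqrt n\,\|X\|\,\eta K}\Big\}.
\end{equation}
Then, with probability at least $1-\delta/2$, the iterates \eqref{eq:gd} satisfy
\[
\|e_k\|\le q^k\|e_0\|+C\,\frac{\Lambda\sqrt n\,\|X\|B}{\lambda_0}\,\epsilon\qquad\text{for all }k\le K .
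\]
\end{theorem}

\noindent\textbf{Linear Convergence with Gaussian Input Mask.} With high probability, Gaussian masks are perturbations of relative size at most $3\kappa\sqrt\ell$ in every dimension. This gives our first main result.

\begin{theorem}\label{thm:mask}
Suppose that \eqref{eq:cond} holds with $\epsilon=3\kappa\sqrt\ell$. Under Gaussian masking, with probability at least $1-\delta$ over the initialization and the masks,
\[
\cL(W_k)\le2\Big(1-\frac{\eta\lambda_0}2\Big)^{2k}\cL(W_0)+C\kappa^2\,\frac{n\|X\|^2B^2}{\lambda_0^2}\,\ell\Lambda^2\qquad\text{for all }k\le K .
\]
\end{theorem}

\begin{remark}
For $\tau=1$, using $\|X\|^2\le n$ and omitting absolute constants, the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
& \cite[Theorem 5.6]{source} & Theorem~\ref{thm:mask}\\
\midrule
Width & $n^4K^2/(\lambda_0^4\delta^2)$ & $n^4\ell/\lambda_0^4$\\
Step size & $\lambda_0/n^2$ & $1/\|H\|$, which is at least $2/n$\\
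Conditions on the iterates & two & none\\
Error term & $\kappa^2m^2nd$ plus two further terms & $\kappa^2n^3\ell^2\Lambda^2/\lambda_0^2$\\
\bottomrule
\end{tabular}
\end{center}
At the width required in \cite{source}, the quantity $\kappa^2m^2nd$ is at least of order $\kappa^2n^9dK^4/\lambda_0^8$. It is below $n$, the order of the initial loss, only if $\kappa=O(\lambda_0^4\delta^2/(n^4K^2))$. Up to an absolute constant, our condition on $\kappa$ therefore covers the whole range in which the earlier bound is informative.
\end{remark}

\noindent\textbf{The Plateau and the Final Floor.} Our second main result lets the training time $\eta K$ go far beyond $1/\kappa$. Let $\pi_i^\perp$ be the orthogonal projection onto $x_i^\perp$, and define
\[
\Gamma=\operatorname{Diag}\Big(\|x_i\|\,\E_{g\sim\cN(0,I)}\|\pi_i^\perp(x_i\odot g)\|\Big)_{i\le n},\qquad
b=-\frac{\sqrt2-1}{2\pi}\,\Gamma H^{-1}e_0 .
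\]
The entry $\Gamma_{ii}$ is positive exactly when $d_i\ge2$.

\begin{theorem}\label{thm:long}
There is a constant $C$, depending only on the dataset and $\tau$, with the following property. Suppose that
\[
0<\kappa\le1/C,\qquad 0<\eta\le1/C,\qquad K\le\exp(\kappa^{-1/2}),\qquad m\ge(1+\eta K)^5\kappa^{-8}.
\]
Under Gaussian masking there is an event $\cG$ of probability at least $1-\exp(-\kappa^{-1/2})$ such that the following hold for every $k\le K$, with $t=\eta k$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Whole trajectory.}
\[
\E\big[\|e_k+\kappa^2y\|^2\,\big|\,\cG\big]\le C\Big(q^k+\frac{\kappa^2}{(1+\kappa t)^{1/(d+2)}}+\eta\kappa^2+\kappa^6\Big).
\]
In particular, $\E[\cL(W_k)\mid\cG]\le C(q^k+\kappa^2)$.
\item \emph{Plateau.}
\[
\E\big[\|e_k-\kappa b\|^2\,\big|\,\cG\big]\le C\big(q^k+\kappa^3+\kappa^4t^2+\eta\kappa^2\big).
\]
\item \emph{Final floor.} If $y\ne0$ and $t\ge\kappa^{-3d-7}$, then
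\[
\E[\cL(W_k)\mid\cG]=\big(1+O(\kappa^{1/6}+\eta^{1/2})\big)
\Big(\frac{\kappa^4}2\|y\|^2+\frac{\eta\kappa^2}8\sum_{i=1}^n\frac{y_i^2\|x_i\|^2}{d_i}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\kappa,\eta\to0$ with $6\lambda_0^{-1}\log(1/\kappa)\le t=o(1/\kappa)$. By (ii), $\cL(W_k)/\kappa^2-\|b\|^2/2$ tends to zero in probability. Since $f_0$ is symmetric in law, we have $\|b\|\ge\frac{\sqrt2-1}{2\pi}\|\Gamma H^{-1}y\|$ with probability at least $\frac12$. The power $\kappa^2$ in Theorem~\ref{thm:mask} is therefore optimal, and a smaller step size does not remove the plateau. If $Hy=\lambda_0y$, then $\|\Gamma H^{-1}y\|^2=\|\Gamma y\|^2/\lambda_0^2$, which also exhibits the factor $\lambda_0^{-2}$.
\end{remark}

\begin{remark}
The leading term in (iii) does not involve $m$, $\tau$ or $\lambda_0$. For a small fixed step it has order $\kappa^2$. For $\eta=\kappa^3$ it equals $(\frac12+o(1))\kappa^4\|y\|^2$, and this value is reached with a width and a number of steps that are polynomial in $1/\kappa$.
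\end{remark}

\noindent\textit{Proof sketch.} We couple the network to SGD in $\cH$ with the same masks. The covariance operator of the masked features has $n$ eigenvalues of order one, and the others are $O(\kappa)$. The first group gives the linear phase, which ends at the interpolant built from averaged features. The second group moves the predictor towards $f^\star$, and Theorem~\ref{thm:poincare} controls its values at the clean inputs during this motion. The term $\eta\kappa^2$ is the stationary variance of the first group. Appendix~\ref{app:conv} contains the full proofs of the three theorems.

\section{Conclusion}

Gaussian input masking leaves an error of order $\kappa^2$ at the end of the linear phase, however wide the network is. Longer training removes this bias. What remains is a shrinkage of the labels by the factor $1-\kappa^2$, together with SGD fluctuations of variance proportional to $\eta\kappa^2$.

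\medskip\noindent
\textbf{Limitations and Future Work.} All results concern small noise and the NTK regime. Theorem~\ref{thm:mask} is explicit in the data but needs $\kappa\eta K$ to be small, and we do not claim that its factor $n\|X\|^2$ is necessary. Theorem~\ref{thm:long} covers long horizons, but its constants depend on the dataset and its width grows polynomially with $\eta K$. Its exponents $1/(d+2)$ and $3d+7$ have not been optimized. The behavior of a network of fixed width over an infinite horizon remains open.

\appendix

\section{Proofs in Section~\ref{sec:output}}\label{app:output}

\subsection{Proof of Theorem~\ref{thm:output}}

By homogeneity we may assume $\|x\|=1$. For $W\in\cB_R$ put
\[
u_r=w_{0,r}^\top x,\qquad v_r=w_{0,r}^\top(z-x),\qquad s_r=(w_r-w_{0,r})^\top x .
\]
Then $|s_r|\le R$, $w_r^\top x=u_r+s_r$ and $|w_r^\top z-(u_r+v_r+s_r)|\le\epsilon R$. The mixed difference
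\[
\sigma(u+v+s)-\sigma(u+s)-\sigma(u+v)+\sigma(u)
\]
is at most $\min\{|v|,|s|\}$ in absolute value, because $\sigma$ is monotone and $1$-Lipschitz. It vanishes if $|u|>|v|+|s|$. Hence, for all $W\in\cB_R$,
\begin{equation}\label{eq:mixed}
|f(W,z)-f(W,x)|\le|f_0(z)-f_0(x)|+\sqrt m\,\epsilon R+\frac1{\sqrt m}\sum_rT_r,
\end{equation}
where $T_r=\min\{|v_r|,R\}\,\ind{|u_r|\le|v_r|+R}$ does not depend on $W$.

Write $v_r=\beta u_r+v_r'$, where $|\beta|\le\epsilon$, the Gaussian $v_r'$ is independent of $u_r$, and $\E|v_r'|\le\tau\epsilon$. If $T_r\ne0$, then $|u_r|\le2(|v_r'|+R)$, and so $|v_r|\le2|v_r'|+2\epsilon R$. Since $\Pr(|u_r|\le a)\le a/\tau$,
\[
\E T_r\le2\epsilon R+\frac4\tau\,\E\big[\min\{|v_r'|,R\}(|v_r'|+R)\big]\le2\epsilon R+\frac{8R}\tau\E|v_r'|\le10\epsilon R .
\]
Both $T_r$ and the centered variable $a_r(\sigma(u_r+v_r)-\sigma(u_r))$ are dominated by $|v_r|$. They therefore have sub-Gaussian norm $O(\tau\epsilon)$. By Hoeffding's inequality for sub-Gaussian sums, with probability at least $1-3e^{-\ell}$ both $m^{-1/2}\sum_r(T_r-\E T_r)$ and $|f_0(z)-f_0(x)|$ are at most $C\tau\epsilon\sqrt\ell$. Inserting this in \eqref{eq:mixed} completes the proof. \qed

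\subsection{Proof of Theorem~\ref{thm:target}}

\textit{One input.} For $p\ge1$ and $c\in\R^p$ with $\one^\top c>0$, define
\[
\omega_p(c)=\frac{\int_\R s^p\,e^{-\|sc-\one\|^2/2\kappa^2}ds}{\int_\R s^{p+1}e^{-\|sc-\one\|^2/2\kappa^2}ds}
=\frac{\E(\alpha+\nu G)^p}{\E(\alpha+\nu G)^{p+1}},\qquad
\alpha=\frac{\one^\top c}{\|c\|^2},\quad\nu=\frac\kappa{\|c\|},
\]
where $G\sim\cN(0,1)$. The second form follows by completing the square. Its denominator is at least $\alpha^{p+1}>0$, so $\omega_p$ is jointly smooth in $c$ and $\kappa\in[0,1]$. It is positively homogeneous of degree one and symmetric in the coordinates of $c$. At $c=\one$ we have $\alpha=1$ and $\nu^2=\kappa^2/p$. The binomial expansion and Euler's identity give
\begin{equation}\label{eq:omega}
\omega_p(\one)=1+\Big[\binom p2-\binom{p+1}2\Big]\frac{\kappa^2}p+O(\kappa^4)=1-\kappa^2+O(\kappa^4),\qquad
\nabla\omega_p(\one)=\frac{\omega_p(\one)}p\,\one .
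\end{equation}

Let $\varphi$ be continuous and positively homogeneous on $\R^p$, with $|\varphi(c)|\le\|c\|$. Write $c>0$ if all coordinates of $c$ are positive. For $c\sim\cN(\one,\kappa^2I_p)$, polar coordinates express $\E[\ind{c>0}(1-\omega_p(c))\varphi(c)]$ as
\[
(2\pi\kappa^2)^{-p/2}\int_{v\in S^{p-1},\,v>0}\varphi(v)\int_0^\infty s^p\big(1-s\,\omega_p(v)\big)e^{-\|sv-\one\|^2/2\kappa^2}\,ds\,dv .
\]
The inner integral vanishes when it is taken over all of $\R$. For $s<0$ we have $\|sv-\one\|^2\ge s^2+1$, and $\omega_p(v)$ is bounded because $\one^\top v\ge1$. Therefore
\begin{equation}\label{eq:orth}
\big|\E[\ind{c>0}(1-\omega_p(c))\varphi(c)]\big|\le C\kappa^{-p}e^{-1/(2\kappa^2)} .
\end{equation}

\textit{Gluing.} Let $I_i$ be the support of $x_i$ and put $c^{(i)}(z)=(z_a/x_{i,a})_{a\in I_i}$. Choose narrow closed cones around the $x_i$, independent of $\kappa$, with two properties away from the origin. First, $c^{(i)}>0$ on the $i$-th cone. Second, the $n$ cones and their negatives are pairwise disjoint. Assumption~\ref{as:data} allows this. Let $\chi_i$ be smooth and homogeneous of degree zero on $\R^d\setminus\{0\}$, supported in the $i$-th cone, and equal to one near $x_i$. Put
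\[
f^+(z)=\sum_iy_i\,\chi_i(z)\,\omega_{d_i}\big(c^{(i)}(z)\big),\qquad f^\star(z)=f^+(z)+f^+(-z).
\]
This function is even and positively homogeneous. Its derivatives of each order on the sphere are bounded uniformly in $\kappa$. Lemma~\ref{lem:bach} gives the integral representation.

For small $\kappa$ we have $f^\star(x_i\odot c)=y_i\,\omega_{d_i}(c_{I_i})$ on the support of $P_i$. Parts (b) and (c) follow from \eqref{eq:omega} and Taylor's formula, since conditioning changes the covariance of $g$ by less than any power of $\kappa$.

For (a), let $\|h\|_\cH=1$. Since $\Theta_{sz}=s\Theta_z$ for $s>0$, we may apply \eqref{eq:orth} to $\varphi(c_{I_i})=h(x_i\odot c)$. The event $\{\|g\|\le\kappa^{-1/3}\}$ is contained in $\{c_{I_i}>0\}$, and its complement has probability at most $C\exp(-\kappa^{-2/3}/4)$. By Cauchy--Schwarz, restricting the expectation to this event changes it by at most $C\exp(-\kappa^{-2/3}/8)$. Normalizing and summing over $i$ proves (a). \qed

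\subsection{Proof of Theorem~\ref{thm:poincare}}

Write $F=F_\mu$ and $\psi=\psi_\mu$. Let $\E_w$ be the uniform average over the unit ball $\mathbb B$. By homogeneity, $\|F\|_*^2$ is a constant multiple of $\E_wF^2$. The function $F$ is Lipschitz, with weak gradient $M(w)=\int z\,\ind{w^\top z\ge0}\,d\mu(z)$. The definition of $\Theta$ and rotation invariance give
\begin{equation}\label{eq:M}
F(w)=w^\top M(w),\qquad \E_w\|M\|^2=\|\psi\|_\cH^2,\qquad \psi(x_l)=\E_w\big[\ind{w^\top x_l\ge0}\,x_l^\top M(w)\big].
\end{equation}
This proves the first claim. For the second we may therefore assume that $s$ is below a constant that depends on the data. In particular, the closed balls of radius $s$ around the $x_j$ are disjoint.

Let $\nu_j\in\R^d$ be the integral of $z\,d\mu(z)$ over the $j$-th ball, and let $\bar\nu=\max_j\|\nu_j\|$. Put
\[
M_0(w)=\sum_j\ind{w^\top x_j\ge0}\,\nu_j,\qquad N_j=\{w\in\mathbb B:|w^\top x_j|\le s\},\qquad N=\bigcup_jN_j .
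\]
Then $M=M_0$ on $\mathbb B\setminus N$, and $N$ has measure $O(s)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Delta}
\Delta:=\E_w\|M-M_0\|\le C\big(\sqrt s\,\|\psi\|_\cH+s\bar\nu\big).
\end{equation}

\textit{Outside the slabs.} The hyperplanes $x_j^\perp$ are distinct. For each $j$, fix a smooth function $\chi$ supported in a small ball inside $\mathbb B$ that meets $x_j^\perp$ and no other of these hyperplanes. Normalize it so that its integral over $x_j^\perp$ is one. With $\hat x_j=x_j/\|x_j\|$, the divergence theorem gives
\[
\int\partial_a\chi\;\ind{w^\top x_l\ge0}\,dw=-\ind{l=j}\,\hat x_{j,a}.
\]
Since $M$ is a gradient, $\int(\partial_a\chi\,M_{a'}-\partial_{a'}\chi\,M_a)\,dw=0$ for all coordinates $a,a'$. Replacing $M$ by $M_0$ yields $|\hat x_{j,a}\nu_{j,a'}-\hat x_{j,a'}\nu_{j,a}|\le C\Delta$. Hence $\nu_j=\beta_jx_j+O(\Delta)$ for some $\beta\in\R^n$.

The last identity in \eqref{eq:M} now reads $\psi(x_l)=(H\beta)_l+O(\Delta)$. As $H$ is invertible, $\bar\nu\le C(\Delta+\max_l|\psi(x_l)|)$. Inserting \eqref{eq:Delta} and absorbing the term $Cs\bar\nu$, we get
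\[
\bar\nu\le C\Big(\sqrt s\,\|\psi\|_\cH+\max_l|\psi(x_l)|\Big).
\]
Since $|F|\le n\bar\nu$ on $\mathbb B\setminus N$, this part of $\E_wF^2$ satisfies the claimed bound.

\textit{Inside the slabs.} For almost every $w'\in x_j^\perp\cap\mathbb B$, the one-dimensional Sobolev inequality gives
\[
\sup_{|u|\le1}F(w'+u\hat x_j)^2\le C\int_{-1}^1\big(F^2+\|M\|^2\big)(w'+u\hat x_j)\,du .
\]
Integrating over $w'$ and across the slab, and using homogeneity and \eqref{eq:M}, we obtain
\[
\int_{N_j}F^2\le Cs\int_{2\mathbb B}\big(F^2+\|M\|^2\big)\le Cs\,\|\psi\|_\cH^2 .
\]
Summing over $j$ completes the proof. \qed

\section{Proofs in Section~\ref{sec:conv}}\label{app:conv}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:mask}}

Let $\rho=C_1\|X\|B/\lambda_0$ and $R=\rho/\sqrt m$. We choose the absolute constant $C_1\ge1$ first and $C_0$ afterwards. Apply Lemma~\ref{lem:step} to the set of all $x_i$ and $z_{k,i}$, which has at most $2nK$ elements. Apply Theorem~\ref{thm:output} to the $nK$ pairs $(x_i,z_{k,i})$. By the choice of $\ell$, all conclusions hold with probability at least $1-\delta/2$. We work on this event.

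We have $\|e_0\|\le CB$. Let $\xi_k=(f(W_k,z_{k,i})-f(W_k,x_i))_{i\le n}$. Since $\tau\sqrt\ell\le\rho$,
\[
\|\xi_k\|\le\bar\xi:=C\sqrt n\,\epsilon\rho\qquad\text{whenever }W_k\in\cB_R .
\]
The width condition gives $R/\tau\le C_1\lambda_0/(\sqrt{C_0}\,n)$ and $\sqrt{\ell/m}\le\lambda_0/(\sqrt{C_0}\,n)$. For large $C_0$, the number $\gamma$ of Lemma~\ref{lem:step} thus satisfies $n(\gamma+\epsilon)\le\lambda_0/2$. If $W_j,W_{j+1}\in\cB_R$, Lemmas~\ref{lem:kernel} and~\ref{lem:step} give
\begin{equation}\label{eq:rec}
e_{j+1}=e_j-\eta H(e_j+\xi_j)+\eta\zeta_j,\qquad \|\zeta_j\|\le\tfrac12\lambda_0\|e_j+\xi_j\| .
\end{equation}

Suppose that $W_0,\dots,W_k\in\cB_R$. Define $u_0=0$ and $u_{j+1}=(I-\eta H)u_j+\eta H\xi_j$. The spectrum of $H$ is covered by at most $\Lambda$ intervals $[\lambda,2\lambda)$. On the spectral subspace of such an interval, the operator $\eta H(I-\eta H)^a$ has norm at most $2\eta\lambda(1-\eta\lambda)^a$. These numbers sum to $2$ over $a\ge0$. Hence $\|u_j\|\le2\Lambda\bar\xi$ for $j\le k$.

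By \eqref{eq:rec}, the vectors $v_j=e_j+u_j$ satisfy $v_{j+1}=(I-\eta H)v_j+\eta\zeta_j$ for $j<k$. It follows that $\|v_{j+1}\|\le q\|v_j\|+\frac{\eta\lambda_0}2\cdot3\Lambda\bar\xi$, and so
\begin{equation}\label{eq:ek}
\|e_j\|\le q^j\|e_0\|+5\Lambda\bar\xi\qquad(j\le k).
\end{equation}

Now let $k<K$. The matrix with rows $z_{j,1},\dots,z_{j,n}$ has norm at most $\|X\|+\sqrt n\,\epsilon\le2\|X\|$. By \eqref{eq:gd} and \eqref{eq:ek},
\[
\sqrt m\,\|w_{k+1,r}-w_{0,r}\|\le2\eta\|X\|\sum_{j\le k}\|e_j+\xi_j\|
\le\frac{4\|X\|\|e_0\|}{\lambda_0}+12\eta K\|X\|\Lambda\bar\xi .
\]
The first term is at most $\rho/2$ for large $C_1$. The second is at most $\rho/2$ by the condition on $\epsilon$. Thus $W_{k+1}\in\cB_R$. By induction, \eqref{eq:ek} holds up to $K$, which proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:mask}, the function $g\mapsto\|x_i\odot g\|$ is $\|x_i\|$-Lipschitz and has Gaussian mean at most $\|x_i\|$. By Gaussian concentration it exceeds $3\sqrt\ell\,\|x_i\|$ with probability at most $e^{-\ell}$. Take a union bound over the $nK$ masks, condition on the masks, and apply Theorem~\ref{thm:general}. Squaring its conclusion gives the result. \qed

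\subsection{Proof of Theorem~\ref{thm:long}}

Throughout, $\kappa$ and $\eta$ are small enough, and in particular $\eta\le1/(2n)$. Let $\mathcal M$ be the event that $\|c_{k,i}-\one\|\le\kappa^{2/3}$ for all $k<K$ and all $i$. Then
\begin{equation}\label{eq:maskevent}
\Pr(\mathcal M^c)\le CK\exp(-\kappa^{-2/3}/4)\le\tfrac12\exp(-\kappa^{-1/2}).
\end{equation}
In this subsection, expectations are conditional on $\mathcal M$. The $z_{k,i}$ are then independent, have laws $P_i$, are independent of the initialization, and satisfy $0<\|z_{k,i}\|\le2$.

Define kernel SGD with the same inputs and the same initial function:
\begin{equation}\label{eq:ksgd}
\hat f_k=f_0+h_k,\qquad h_0=0,\qquad h_{k+1}=h_k-\eta\sum_i\big(\hat f_k(z_{k,i})-y_i\big)\Theta_{z_{k,i}} .
\end{equation}
Let $S:\cH\to L^2(P)$ be the restriction map, so that $S^*\varphi=\int\varphi(z)\Theta_z\,dP(z)$. Put
\[
\Sigma=S^*S,\qquad A=I-\eta\Sigma,\qquad Q_k=\eta\sum_{j<k}A^j .
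\]
Since $\|\Sigma\|\le2n$, we have $0\preceq A\preceq I$, $0\preceq Q_k\preceq tI$ and $\Sigma Q_k=I-A^k$. The mean of $\hat f_k$ given the initialization is
\begin{equation}\label{eq:mean}
\bar f_k=f_0+Q_kS^*(Y-f_0).
\end{equation}
We study $\Sigma$, then $\bar f_k$, then $\hat f_k-\bar f_k$, and finally return to the network. Lemma~\ref{lem:kernel} is used without further mention.

\subsubsection{Fast and Slow Directions}

Let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,\lambda_0/2)$. Then
\begin{equation}\label{eq:fast}
\|A^k(I-\Pi)\|\le q^k,\qquad \|Q_k(I-\Pi)\|\le2/\lambda_0 .
\end{equation}
Put $\bar\Theta_i=\int\Theta_z\,dP_i$, $\ p_k(v)=\langle\Theta_v,A^k\Theta_v\rangle$ and $\theta=1+\kappa t$.

\begin{lemma}\label{lem:spec}
For $v\in\cZ$ we have:
\begin{enumerate}[label=(\alph*)]
\item $\|\Pi\bar\Theta_i\|_\cH\le C\kappa$ and $\|\Pi\Theta_v\|_\cH^2\le C(\kappa+D(v))$;
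\item $p_k(v)\le C(q^k+\kappa+D(v))$;
\item $p_k(x_i)\le C(q^k+\kappa\theta^{-1/(d+1)})$, and $\int p_k\,dP\le Ct^{-1/(d+1)}$ if $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix $\bar H$ of the $\bar\Theta_i$ is $H+O(\kappa)$. So $\bar\Sigma=\sum_i\bar\Theta_i\otimes\bar\Theta_i$ has $n$ nonzero eigenvalues, all at least $3\lambda_0/4$. The difference $\Sigma-\bar\Sigma$ is a sum of covariance operators, with trace at most $\sum_i\int\|\Theta_z-\Theta_{x_i}\|_\cH^2\,dP_i\le C\kappa$. Let $u$ be a unit eigenvector of $\bar\Sigma$ with eigenvalue $\lambda\ne0$. The usual Davis--Kahan argument gives
\[
\tfrac14\lambda_0\|\Pi u\|_\cH\le\|(\lambda I-\Sigma)u\|_\cH=\|(\bar\Sigma-\Sigma)u\|_\cH\le C\kappa .
\]
Each $\bar\Theta_i$ is a bounded combination of these eigenvectors. Also $\|\Theta_v-\bar\Theta_i\|_\cH^2\le C(\kappa+D(v))$ on the support of $P_i$. This proves (a), and (b) follows from \eqref{eq:fast}.

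For (c), let $k\ge1$ and $\psi=A^k\Theta_v$. Then $\psi(v)=p_k(v)$ and $\|\psi\|_\cH^2\le p_k(v)$. Also $t\|\psi\|_P^2\le p_k(v)$, because $t\Sigma A^k\preceq I$. Let $U\subset\cZ$ have positive measure and lie within distance $\varepsilon$ of $v$. Averaging the inequality $\psi(v)^2\le2\psi(z)^2+8\varepsilon\|\psi\|_\cH^2$ over $z\in U$ gives
\begin{equation}\label{eq:power}
p_k(v)\le8\varepsilon+\frac2{t\,P(U)} .
\end{equation}
If $\kappa t\le1$, the first claim of (c) follows from (b). Otherwise let $s=(\kappa t)^{-1/(d+1)}$, $\varepsilon=\kappa s$ and $U=\{x_i\odot(\one+\kappa g):\|g\|\le s\}$. Then $P(U)\ge s^d/C$, and \eqref{eq:power} gives $p_k(x_i)\le C\kappa s$.

For the second claim, partition $\cZ$ into at most $C\varepsilon^{-d}$ sets of diameter at most $\varepsilon=t^{-1/(d+1)}$. Integrating \eqref{eq:power} over each set of positive measure gives $\int p_k\,dP\le C(\varepsilon+\varepsilon^{-d}/t)\le C\varepsilon$.
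\end{proof}

\subsubsection{The Mean Predictor}

\begin{lemma}\label{lem:late}
For $k\le K$ and $v\in\cZ$,
\begin{align}
\E\big(\bar f_k(v)-f^\star(v)\big)^2&\le C\min\big\{p_k(v)+\kappa^6,\ q^k+\kappa^{4/3}\big\},\label{eq:late1}\\
\E\big(\bar f_k(x_i)-f^\star(x_i)\big)^2&\le C\big(q^k+\kappa^2\theta^{-1/(d+2)}+\kappa^6\big).\label{eq:late2}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho=Q_k\Theta_v$, and let $\mu$ be the unit mass at $v$ minus the measure $\rho\,dP$. Then $\psi_\mu=\Theta_v-\Sigma Q_k\Theta_v=A^k\Theta_v$. By \eqref{eq:mean},
\[
\bar f_k(v)-f^\star(v)=\int(f_0-f^\star)\,d\mu+\int(Y-f^\star)\rho\,dP .
\]
Since $\|\rho\|_\cH\le2\exp(\kappa^{-1/2})$, Theorem~\ref{thm:target}(a) bounds the last integral by $\kappa^3$ in absolute value. The independence of the signs $a_r$ gives $\E(\int f_0\,d\mu)^2=\tau^2\|F_\mu\|_*^2$. The representation of $f^\star$ gives $|\int f^\star d\mu|\le C\|F_\mu\|_*$. Thus
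\begin{equation}\label{eq:dual}
\E\big(\bar f_k(v)-f^\star(v)\big)^2\le C\big(\|F_\mu\|_*^2+\kappa^6\big).
\end{equation}
We have $\|\psi_\mu\|_\cH^2\le p_k(v)$, and $\psi_\mu(x_l)^2\le p_k(v)p_k(x_l)$ by Cauchy--Schwarz. The two claims of Theorem~\ref{thm:poincare}, with $s=\kappa^{2/3}$, together with Lemma~\ref{lem:spec}(b), now give \eqref{eq:late1}.

For \eqref{eq:late2} take $v=x_i$. We shrink the support of $\mu$ before applying Theorem~\ref{thm:poincare}. By \eqref{eq:fast}, the inequality $Q_k\Sigma Q_k\preceq tI$ and Lemma~\ref{lem:spec}(a),
\[
\|\rho\|_P\le C+\sqrt t\,\|\Pi\Theta_{x_i}\|_\cH\le C\sqrt\theta .
\]
Let $u=1+\sqrt{24\log\theta}$ and $U=\{z\in\cZ:D(z)>\kappa u\}$. Since $\E e^{\|g\|^2/4}\le C$, we have $\int_UD^2\,dP\le C\kappa^2e^{-u^2/8}\le C\kappa^2\theta^{-3}$. Hence $\int_UD\,d|\mu|\le C\kappa/\theta$.

Let $\mu'$ be obtained from $\mu$ by moving the mass at each point of $U$ to the nearest $x_l$. As $\sqrt D\le D/\sqrt\kappa$ on $U$,
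\[
\|F_\mu-F_{\mu'}\|_*+\max_l|\psi_\mu(x_l)-\psi_{\mu'}(x_l)|\le\frac{C\kappa}\theta,\qquad
\|\psi_\mu-\psi_{\mu'}\|_\cH\le\frac{C\sqrt\kappa}\theta .
\]
Put $\bar p=q^k+\kappa\theta^{-1/(d+1)}$. By Lemma~\ref{lem:spec}(c), $\|\psi_{\mu'}\|_\cH^2\le C\bar p$ and $|\psi_{\mu'}(x_l)|\le C\bar p$. Theorem~\ref{thm:poincare}, applied to $\mu'$ with $s=\kappa u$, gives $\|F_\mu\|_*^2\le C(\kappa u\bar p+\bar p^2)$. The bound on $K$ implies $\kappa u\le C$, and we have $u\,\theta^{-1/(d+1)}\le C\theta^{-1/(d+2)}$. With \eqref{eq:dual} this proves \eqref{eq:late2}.
\end{proof}

\begin{lemma}\label{lem:early}
For $k\le K$,
\begin{align}
\E\|\bar f_k-Y\|_P^2&\le C(q^k+\kappa^2),\label{eq:early1}\\
\E\big(\bar f_k(x_i)-y_i-\kappa b_i\big)^2&\le C(q^k+\kappa^3+\kappa^4t^2).\label{eq:early2}
\end{align}
\end{lemma}

\begin{proof}
Let $\alpha\in\R^n$ solve $(\bar H\alpha)_i=y_i-\int f_0\,dP_i$ for all $i$. Put $u=\sum_j\alpha_j\bar\Theta_j$ and $\zeta=Y-f_0-u$. Then $\E\|\alpha\|^2\le C$, and $\int\zeta\,dP_i=0$ for every $i$. The function $u$ is $C\|\alpha\|$-Lipschitz, and $\E(f_0(z)-f_0(z'))^2\le\tau^2\|z-z'\|^2$. Therefore
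\begin{equation}\label{eq:zeta}
\E\|\zeta\|_P^2\le C\kappa^2,\qquad
\|S^*\zeta\|_\cH=\Big\|\sum_i\int\zeta(z)(\Theta_z-\Theta_{x_i})\,dP_i\Big\|_\cH\le C\sqrt\kappa\,\|\zeta\|_P .
\end{equation}
By \eqref{eq:mean},
\begin{equation}\label{eq:split}
\bar f_k=f_0+u-A^ku+Q_kS^*\zeta .
\end{equation}
Lemma~\ref{lem:spec}(a) gives $\|\Pi u\|_\cH\le C\kappa\|\alpha\|$, so $\|A^ku\|_\cH\le C(q^k+\kappa)\|\alpha\|$. Also $\|SQ_kS^*\|=\|\Sigma Q_k\|\le1$. This proves \eqref{eq:early1}.

Now evaluate \eqref{eq:split} at $x_i$. Splitting with $\Pi$ gives
\[
|\langle\Theta_{x_i},A^ku\rangle|\le C(q^k+\kappa^{3/2})\|\alpha\|,\qquad \|Q_k\Theta_{x_i}\|_\cH\le C(1+t\sqrt\kappa).
\]
With \eqref{eq:zeta}, the last two terms of \eqref{eq:split} have mean square at most $C(q^k+\kappa^3+\kappa^4t^2)$ at $x_i$. By the definition of $\alpha$, the remaining terms give
\begin{equation}\label{eq:plateau}
f_0(x_i)+u(x_i)-y_i=\Big(f_0(x_i)-\int f_0\,dP_i\Big)+\sum_j\alpha_j\langle\Theta_{x_i}-\bar\Theta_i,\bar\Theta_j\rangle .
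\end{equation}
For the first term, note that
\[
\big|\sigma(w^\top z)-\sigma(w^\top x_i)-\ind{w^\top x_i\ge0}\,w^\top(z-x_i)\big|\le\|w\|D(z)\,\ind{|w^\top x_i|\le\|w\|D(z)} .
\]
The linear term has $P_i$-mean zero, and the right-hand side has second moment $O(D(z)^3)$ over Gaussian $w$. By the independence of the signs, the first term of \eqref{eq:plateau} has mean square $O(\kappa^3)$.

If $j\ne i$, then $\Theta$ is smooth near $(x_i,x_j)$ and $P_i$ has mean $x_i$. The inner product in \eqref{eq:plateau} is then $O(\kappa^2)$. For $j=i$ we use the expansion, valid for $z,z'$ near $x_i$,
\[
\Theta(z,z')=\frac12z^\top z'-\frac{\|x_i\|}{2\pi}\|\pi_i^\perp(z-z')\|+O\big(D(z)^2+D(z')^2\big).
\]
It holds because $z/\|z\|=(x_i+\pi_i^\perp z)/\|x_i\|+O(D(z)^2)$, and because an angle and its chord differ at third order. For independent $z,z'\sim P_i$ we have $\E x_i^\top z'=\E z^\top z'$. For independent standard Gaussians, $g-g'$ has the law of $\sqrt2g$. Conditioning changes the relevant means by less than any power of $\kappa$. Hence
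\[
\langle\Theta_{x_i}-\bar\Theta_i,\bar\Theta_i\rangle=\E\,\Theta(x_i,z')-\E\,\Theta(z,z')=\frac{\sqrt2-1}{2\pi}\,\kappa\,\Gamma_{ii}+O(\kappa^2).
\]
Finally, $\bar H=H+O(\kappa)$ gives $\E\|\alpha+H^{-1}e_0\|^2\le C\kappa^2$. So \eqref{eq:plateau} equals $\kappa b_i$ up to an error of mean square $O(\kappa^3)$.
\end{proof}

\subsubsection{The Fluctuations}

\begin{lemma}\label{lem:var}
Let $V_k(v)=\E(\hat f_k(v)-\bar f_k(v))^2$. For $k\le K$ and $v\in\cZ$,
\begin{equation}\label{eq:var1}
V_k(v)\le C\eta\big(q^k+\kappa^2+\kappa D(v)\big).
\end{equation}
If moreover $t\ge\kappa^{-3d-7}$, then
\begin{equation}\label{eq:var2}
\sum_iV_k(x_i)=\eta\kappa^2\Big(\sum_l\frac{y_l^2\|x_l\|^2}{4d_l}+O(\kappa^{1/6}+\eta^{1/2})\Big).
\end{equation}
\end{lemma}

\begin{proof}
Subtract the mean recursion from \eqref{eq:ksgd} and unroll. The resulting martingale differences are orthogonal, and the $n$ inputs of one step are independent. Writing $a=k-1-j$ throughout, we get
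\begin{equation}\label{eq:mart}
V_k(v)=\eta^2\sum_{j<k}\sum_l\E\Var_{P_l}\big[(\hat f_j-Y)\cdot A^a\Theta_v\big].
\end{equation}
Split $A^a\Theta_v=\fast_a+\slow_a$, where $\slow_a=A^a\Pi\Theta_v$. Then
\begin{equation}\label{eq:parts}
\|\fast_a\|_\cH\le Cq^a,\qquad
\eta\sum_{a\ge0}\|\slow_a\|_P^2\le\|\Pi\Theta_v\|_\cH^2,\qquad
\|\slow_a\|_P^2\le C\kappa\|\Pi\Theta_v\|_\cH^2 .
\end{equation}
The second bound uses $\eta\sum_a\Sigma A^{2a}\preceq I$. The third uses $\slow_a(z)=\langle\slow_a,\Pi\Theta_z\rangle$ and Lemma~\ref{lem:spec}(a).

\textit{Upper bound.} Assume inductively that $V_j\le q^j+\kappa^2+\kappa D$ on $\cZ$ for all $j<k$. Let
\[
E_j(z)=\E(\hat f_j(z)-Y(z))^2=\E(\bar f_j(z)-Y(z))^2+V_j(z).
\]
By \eqref{eq:late1}, Theorem~\ref{thm:target}(b) and \eqref{eq:early1},
\begin{equation}\label{eq:E}
\sup_\cZ E_j\le C(q^j+\kappa^{4/3}),\qquad \int E_j\,dP\le C(q^j+\kappa^2).
\end{equation}
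Bounding the variances in \eqref{eq:mart} by second moments gives
\[
V_k(v)\le C\eta^2\sum_{j<k}q^{2a}(q^j+\kappa^2)+C\eta^2\sum_{j<k}(q^j+\kappa^{4/3})\|\slow_a\|_P^2 .
\]
The first term is at most $C\eta(q^k+\kappa^2)$. By \eqref{eq:parts}, the second is at most $C\eta\kappa\|\Pi\Theta_v\|_\cH^2\le C\eta\kappa(\kappa+D(v))$. This is \eqref{eq:var1}, with a constant independent of $k$ and $\eta$. The induction closes once $C\eta\le1$.

\textit{Exact value.} Let $t\ge\kappa^{-3d-7}$, so that $q^{k/2}\le\kappa^3$. For an array of random functions $G_{j,i}$, define the seminorm
\[
\mathsf N(G)^2=\eta^2\sum_{j<k}\sum_{i,l}\E\Var_{P_l}(G_{j,i}).
\]
Write $\fast_{a,i}$ and $\slow_{a,i}$ for the two parts when $v=x_i$. By \eqref{eq:mart}, $\sum_iV_k(x_i)=\mathsf N(G)^2$ for $G_{j,i}=(\hat f_j-Y)(\fast_{a,i}+\slow_{a,i})$. We simplify $G$ in three steps and bound the squared seminorm of each change.

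First, drop $\slow_{a,i}$. By \eqref{eq:E} the cost is at most $C\eta^2\sum_{j,i}(q^j+\kappa^{4/3})\|\slow_{a,i}\|_P^2$. For $j\ge k/2$ we have $q^j\le\kappa^{4/3}$. For $j<k/2$ we have $\|\slow_{a,i}\|_P^2\le C\kappa/t$, by \eqref{eq:parts} and because this norm is nonincreasing in $a$. The cost is thus at most $C\eta(\kappa/t+\kappa^{7/3})\le C\eta\kappa^{7/3}$.

Second, replace $\hat f_j$ by $f^\star$. The cost is at most $C\eta^2\sum_jq^{2a}\,\E\|\hat f_j-f^\star\|_P^2$. The expectation is bounded for all $j$. For $j\ge k/2$ it is at most $C(\kappa^3+\eta\kappa^2)$, by \eqref{eq:late1}, Lemma~\ref{lem:spec}(c) and \eqref{eq:var1}. For $j<k/2$ we have $q^a\le C\kappa^3$. The cost is thus at most $C\eta(\kappa^3+\eta\kappa^2)$.

Third, replace $\fast_{a,i}$ by the constant $\fast_{a,i}(x_l)$ on the support of $P_l$. We have $|\fast_{a,i}(z)-\fast_{a,i}(x_l)|^2\le Cq^{2a}D(z)$ there. The cost is at most $C\eta\int(\kappa^2+D)^2D\,dP\le C\eta\kappa^3$.

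By the triangle inequality,
\begin{equation}\label{eq:main}
\Big(\sum_iV_k(x_i)\Big)^{1/2}=\Big(\eta\sum_l\Var_{P_l}(f^\star)\cdot\eta\sum_{a<k}\sum_i\fast_{a,i}(x_l)^2\Big)^{1/2}
+O\big(\sqrt\eta\,\kappa\,(\kappa^{1/6}+\eta^{1/2})\big).
\end{equation}
Self-adjointness gives $\fast_{a,i}(x_l)=\fast_{a,l}(x_i)$. Since $\|\Sigma-\sum_i\Theta_{x_i}\otimes\Theta_{x_i}\|\le C\sqrt\kappa$, we have $\sum_i\fast_{a,l}(x_i)^2=\|\fast_{a,l}\|_P^2+O(\sqrt\kappa\,q^{2a})$. Summing a geometric series,
\[
\eta\sum_{a<k}\|\fast_{a,l}\|_P^2=\big\langle\fast_{0,l},(2I-\eta\Sigma)^{-1}(I-A^{2k})\fast_{0,l}\big\rangle=\frac{\|x_l\|^2}4+O(\eta+\kappa),
\]
because $\|\fast_{0,l}\|_\cH^2=\|x_l\|^2/2+O(\kappa)$. Insert this and Theorem~\ref{thm:target}(c) in \eqref{eq:main} and square. This gives \eqref{eq:var2}.
\end{proof}

\subsubsection{Return to the Finite Network}

Let $\hat e_k=(\hat f_k(x_i)-y_i)_{i\le n}$ and $T=1+\eta K$.

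\begin{lemma}\label{lem:couple}
Fix any masks in $\mathcal M$. With probability at least $1-e^{-1/(2\kappa)}$ over the initialization, $\|e_k-\hat e_k\|\le C\kappa^3$ for all $k\le K$.
\end{lemma}

\begin{proof}
Let $L=C_1T\kappa^{-1/2}$, with $C_1\ge1$ chosen below. Apply Lemma~\ref{lem:step} with $\ell=1/\kappa$ and $R=2L/\sqrt m$ to the set $\cV$ of all $x_i$ and $z_{k,i}$. By the bound on $K$, it fails with probability at most $e^{-1/(2\kappa)}$. Otherwise $|f_0|\le C\kappa^{-1/2}$ on $\cV$. For small $\kappa$, the bound on $m$ gives
\begin{equation}\label{eq:gammaL}
\gamma L\le CL^2/\sqrt m\le CC_1^2\kappa^3T^{-1/2}\le1 .
\end{equation}
Let $J_j:\cH\to\R^n$ be evaluation at $z_{j,1},\dots,z_{j,n}$, so that $\eta\|J_j\|^2\le2n\eta\le1$. Put
\[
\tilde e_j=(f(W_j,z_{j,i})-y_i)_{i\le n},\qquad \zeta_j=(f_0(z_{j,i})-y_i)_{i\le n},\qquad \tilde h_k=-\eta\sum_{j<k}J_j^*\tilde e_j .
\]

We show by induction that $\eta\sum_{j<k}\|\tilde e_j\|_1\le L$ for all $k\le K$. If this holds for $k$, then $W_0,\dots,W_k\in\cB_R$. Summing the estimate of Lemma~\ref{lem:step} gives
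\begin{equation}\label{eq:lin}
|f(W_j,v)-f_0(v)-\tilde h_j(v)|\le\gamma L\qquad(j\le k,\ v\in\cV).
\end{equation}
Let $k<K$. For $j\le k$ we then have $\tilde e_j=J_j\tilde h_j+\zeta_j+\zeta_j'$ with $\|\zeta_j'\|_\infty\le\gamma L\le1$. Lemma~\ref{lem:energy} gives
\[
\eta\sum_{j\le k}\|\tilde e_j\|^2\le4\eta\sum_{j\le k}\|\zeta_j+\zeta_j'\|^2\le CT/\kappa .
\]
By Cauchy--Schwarz, $\eta\sum_{j\le k}\|\tilde e_j\|_1\le CT\kappa^{-1/2}$. This constant does not depend on $C_1$, so a large $C_1$ closes the induction.

The difference $u_k=\tilde h_k-h_k$ satisfies $u_{k+1}=u_k-\eta J_k^*(J_ku_k+\zeta_k')$. By Lemma~\ref{lem:energy} and \eqref{eq:gammaL}, $\|u_k\|_\cH\le\sqrt{nT}\,\gamma L\le C\kappa^3$. Together with \eqref{eq:lin} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $\cG$ be the event that $\mathcal M$ and the conclusion of Lemma~\ref{lem:couple} both hold. Then $\Pr(\cG\mid\mathcal M)\ge1-e^{-1/(2\kappa)}$, and \eqref{eq:maskevent} gives the stated bound on $\Pr(\cG)$.

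We first prove the three claims for $\hat e_k$, with expectations conditional on $\mathcal M$. Let $\bar e_k=(\bar f_k(x_i)-y_i)_{i\le n}$. For every square-integrable vector $v$ that depends only on the initialization,
\[
\E\|\hat e_k-v\|^2=\E\|\bar e_k-v\|^2+\sum_iV_k(x_i).
\]
With $v=-\kappa^2y$, claim (i) follows from \eqref{eq:late2}, Theorem~\ref{thm:target}(b) and \eqref{eq:var1}. With $v=\kappa b$, claim (ii) follows from \eqref{eq:early2} and \eqref{eq:var1}. If $t\ge\kappa^{-3d-7}$, then $\theta^{-1/(d+2)}\le\kappa^3$, and so $\E\|\bar e_k+\kappa^2y\|^2\le C\kappa^5$. For $y\ne0$ this gives $\E\|\bar e_k\|^2=\kappa^4\|y\|^2(1+O(\sqrt\kappa))$. Claim (iii) follows from $v=0$ and \eqref{eq:var2}.

On $\cG$ we have $\|e_k-\hat e_k\|^2\le C\kappa^6$, and $\Pr(\cG\mid\mathcal M)\ge\frac12$. This transfers (i) and (ii) to the network. For (iii), Lemma~\ref{lem:energy} gives $\|h_k\|_\cH^2\le\eta\sum_{j<k}\|\zeta_j\|^2$, with $\zeta_j$ as in the previous proof. Hence $\E\|\hat e_k\|^4\le CT^2$. By Cauchy--Schwarz, the event $\mathcal M\setminus\cG$ contributes at most $CTe^{-1/(4\kappa)}\le\kappa^6$ to $\E\|\hat e_k\|^2$. Therefore
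\[
\E\big[\|e_k\|^2\mid\cG\big]^{1/2}=\big(\E\|\hat e_k\|^2\big)^{1/2}+O(\kappa^3).
\]
The main term is at least $\kappa^2\|y\|/2$, so the relative error is $O(\kappa)$. This proves (iii).
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:kernel}
For all $v,z,z'\in\R^d$ we have $\|\Theta_z\|_\cH^2=\|z\|^2/2$ and
\[
|\Theta(v,z)-\Theta(v,z')|\le\|v\|\|z-z'\|,\qquad \|\Theta_z-\Theta_{z'}\|_\cH^2\le(\|z\|+\|z'\|)\|z-z'\| .
\]
\end{lemma}

\begin{proof}
The identity is immediate. Off the line $\R v$, the gradient of $\angle(v,z)$ in $z$ has norm $1/\|z\|$. So $\|\nabla_z\Theta(v,z)\|\le(\frac12+\frac1{2\pi})\|v\|$ there, and the first inequality follows by continuity. For the second, apply the first to both brackets in $[\Theta(z,z)-\Theta(z,z')]+[\Theta(z',z')-\Theta(z',z)]$.
\end{proof}

The next lemma is the activation-counting argument of \cite{du,song}.

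\begin{lemma}\label{lem:step}
Fix a finite set $\cV$ of nonzero vectors of norm at most $2$, and fix $R>0$ and $\ell\ge1$. Put $\gamma=8R/\tau+12\sqrt{\ell/m}$. With probability at least $1-3|\cV|^2e^{-2\ell}-2|\cV|e^{-\ell}$, we have $|f_0|\le C\tau\sqrt\ell$ on $\cV$, and the following holds. Whenever $W,W'\in\cB_R$, $z_1,\dots,z_n\in\cV$ and $\beta\in\R^n$ satisfy
\[
w_r'=w_r-\frac{\eta a_r}{\sqrt m}\sum_i\beta_iz_i\ind{w_r^\top z_i\ge0}\qquad\text{for all }r,
\]
every $v\in\cV$ satisfies
\[
\Big|f(W',v)-f(W,v)+\eta\sum_i\beta_i\Theta(v,z_i)\Big|\le\eta\gamma\|\beta\|_1 .
\]
\end{lemma}

\begin{proof}
The bound on $f_0$ is Hoeffding's inequality for sub-Gaussian sums. Call $r$ unstable for $v$ if $|w_{0,r}^\top v|\le R\|v\|$. This has probability at most $R/\tau$. By Hoeffding's inequality, two statements hold for all $v,z\in\cV$ outside an event of probability $3|\cV|^2e^{-2\ell}$. The fraction of neurons that are unstable for $v$ is at most $R/\tau+\sqrt{\ell/m}$. The fraction that are initially active at both $v$ and $z$ is within $\sqrt{\ell/m}$ of its mean.

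Let $s_r\in[0,1]$ be the average of $\ind{w^\top v\ge0}$ over the segment from $w_r$ to $w_r'$. Then
\[
f(W',v)-f(W,v)=-\eta\sum_i\beta_i\,v^\top z_i\cdot\frac1m\sum_rs_r\ind{w_r^\top z_i\ge0}.
\]
Unless $r$ is unstable for $v$ or $z_i$, the $r$-th summand equals $\ind{w_{0,r}^\top v\ge0,\ w_{0,r}^\top z_i\ge0}$. The average over $r$ is therefore within $2R/\tau+3\sqrt{\ell/m}$ of the probability in the definition of $\Theta(v,z_i)$. Since $|v^\top z_i|\le4$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $J_j:\cH\to\R^n$ be linear with $\eta\|J_j\|^2\le1$. If $u_0=0$ and $u_{j+1}=u_j-\eta J_j^*(J_ju_j+\zeta_j)$, then
\[
\|u_k\|_\cH^2+\eta\sum_{j<k}\|J_ju_j\|^2\le\eta\sum_{j<k}\|\zeta_j\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding the square gives
\[
\|u_{j+1}\|_\cH^2-\|u_j\|_\cH^2\le-2\eta\langle J_ju_j,J_ju_j+\zeta_j\rangle+\eta\|J_ju_j+\zeta_j\|^2=\eta\|\zeta_j\|^2-\eta\|J_ju_j\|^2 .
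\]
Now sum over $j<k$.
\end{proof}

\begin{lemma}[Bach {\cite[Proposition 2]{bach}}, ReLU case]\label{lem:bach}
Let $\varphi$ be a smooth even function on $S^{d-1}$ whose derivatives of orders $0,\dots,d+2$ are bounded by $L$. Then $\varphi(z)=\int_{S^{d-1}}\beta(w)\sigma(w^\top z)\,dw$ for some $\beta$ with $\|\beta\|_{L^2}\le C_dL$, where $C_d$ depends only on $d$.
\end{lemma}

\end{document}
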